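# Optimal Regret in a Customer Pool Takes Polynomially Many Markups

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **pool** model of dynamic pricing, $n$ unit-demand customers with unknown valuations check a posted price at Poisson times and leave once they buy. The work that introduced the model proposed a learn-then-earn policy with a regret bound of order $n^{3/4}$. That policy raises the price at most once and consults its sales data once. We determine what can be gained by doing either more often.

Fix the expected number of visits per customer and the ratio of the highest price to the lowest, and take the worst case over sets of price levels. With at most $B\ge1$ price increases, the minimax regret is
$$\tilde\Theta\big(n^{3/4}/\sqrt B+n^{2/3}\big).$$
The same formula holds when the seller may consult her data at most $B$ times. So the exponent $3/4$ cannot be improved uniformly over price sets when $B=n^{o(1)}$, and the unrestricted rate requires $\tilde\Theta(n^{1/6})$ price increases. For an i.i.d. **stream** of customers, $O(\log\log n)$ suffice.

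## 1 Introduction

Picture a retailer who marks down a coat over one season, in front of a fixed group of shoppers. To learn whether a deep discount would sell, she has to offer it. Shoppers who would have paid more then take the discount and never return. The test is much cheaper if it is run shortly before that price is due anyway. But testing every price just in time means repeatedly stepping down, reading the results, and stepping back up.

This tension is absent from the stream model, where customers are drawn afresh and an experiment costs the same at every date. It is present in the pool model of [Anonymous, 2024]. There, an optimal non-adaptive policy never raises the price. For unknown demand on $k$ price levels, that paper proposes a learn-then-earn (LTE) policy and states a regret bound $O(f(k)n^{3/4})$, with $f$ unspecified. Its later version [Cui et al., 2023] proves $\tilde O(k^{2/3}n^{2/3})$, which gives $\tilde O(n^{4/5})$ uniformly in $k$ after discretization.

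Experience with bandits suggests that a few more learning phases should close whatever gap remains. We show that in a pool they do not.

### 1.1 Our contribution

Throughout, the expected number $\lambda T$ of visits per customer and the price ratio $\rho>1$ are fixed.

1. **A Lower Bound for Few Markups.** On some set of $O(n^{1/3})$ price levels, every policy with at most $B\ge1$ markups has regret $\Omega(n^{3/4}/\sqrt B+n^{2/3})$; see Theorem 4.1.

   a) **Two Kinds of Restriction.** The bound holds even if the policy watches sales continuously. It also holds for policies that move the price freely but consult their data at most $B$ times.

   b) **No Markups.** For $B=0$ the regret is $\Omega(n)$, although the benchmark itself needs no markup.

2. **A Matching Policy.** For every set of price levels, one policy obeys both restrictions and meets the bound up to a factor $O(\log^{5/2}n)$; see Theorem 5.1.

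3. **The Limit of Learn-then-Earn.** An LTE policy has regret $\tilde O(\min\{k^{1/3}n^{2/3},n^{3/4}\})$; see Proposition 5.2. Conversely, any guarantee $\tilde O(k^an^b)$ that holds for all price sets with $n^{o(1)}$ markups has $a/4+b\ge3/4$; see Corollary 4.2. So $1/3$ is the least power of $k$ that can accompany $n^{2/3}$.

For $B\ge1$, our lower bound needs $k$ to grow with $n$. We do not determine the regret for fixed $k$.

### 1.2 Related Work

**Pricing in a finite market.** The closest works are [Anonymous, 2024] and [Cui et al., 2023]. The model, the benchmark, the optimality of markdowns and the concavity of revenue are theirs, and our estimator is a cumulative form of their debiasing estimator. We reprove what we use. We know of no published regret lower bound for their model. [Agrawal et al., 2021] study learning in a different finite market, the parametric Bass model. Fluid and Lagrangian arguments in pricing go back to [Gallego and van Ryzin, 1994].

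**Dynamic pricing in the stream model.** With $n$ arrivals the minimax regret is $\tilde\Theta(n^{2/3})$ [Kleinberg and Leighton, 2003]. We borrow their device of hiding a narrow bump among many prices.

**Batched bandits.** For stochastic bandits, $O(\log\log n)$ batches give near-minimax regret [Cesa-Bianchi et al., 2013, Perchet et al., 2016, Gao et al., 2019]. Apply this to $n^{1/3}$ prices and play each batch in decreasing order. The result is regret $\tilde O(n^{2/3})$ in a stream with $O(\log\log n)$ markups. Polynomially many batches are needed against adversarial rewards [Esfandiari et al., 2021]. Here the instance is fixed and the law of depletion is known. Our policy adapts successive elimination [Even-Dar et al., 2006].

**Markdown pricing.** [Chen, 2021] and [Jia et al., 2021] forbid markups in a stream, and obtain the rate $n^{3/4}$ for unimodal Lipschitz revenue. That rate comes from overshooting a fixed optimal price. Ours comes from the cost of testing a price long before it is due.

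## 2 Formulation

The price levels are $V=\{v_1>\dots>v_k\}$, with $v_k=1$ and $v_1=\rho$. There are $n$ customers, of whom $n_i$ have valuation $v_i$. Each visits at the times of an independent Poisson process of rate $\lambda$ on $[0,T]$. She buys at her first visit with price at most her valuation, and then leaves. The seller knows everything except $(n_i)$, and observes only the times of sales.

We rescale time so that $\lambda=1$. The letters $c,C$ denote positive constants that depend only on $T$ and $\rho$ and may change between occurrences. All statements assume that $n$ is large enough in terms of $T$ and $\rho$.

### 2.1 Policies, Revenue, and Benchmarks

A policy $\pi$ posts a piecewise constant price $X_t\in V$, determined by a random seed and the sales before $t$. Its expected revenue on an instance $\mathcal I$ is $\mathrm{Rev}(\pi,\mathcal I)$. The benchmark $\mathrm{OPT}(\mathcal I)$ is the largest expected revenue of a price path fixed in advance with knowledge of $\mathcal I$. We set
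$$\mathrm{Regret}(\pi)=\max_{n_1+\dots+n_k=n}\big(\mathrm{OPT}(\mathcal I)-\mathrm{Rev}(\pi,\mathcal I)\big).$$

Rounding a price up to $V$ changes no purchase decision, loses no revenue and creates no markup. Benchmarks and our own policies may therefore use any price in $(0,\rho]$.

## 3 Preliminaries

### 3.1 Adaptivity of Policy

**Definition 3.1 (Markups and Updates).** A policy has *at most $B$ markups* if its price increases at most $B$ times on every history. It has *at most $B$ updates* if it runs in at most $B+1$ batches. At the start of a batch it sees all past sales, and commits to the batch's length and price path.

The LTE policy of [Anonymous, 2024] has at most one markup and one update.

### 3.2 Known Demand

Let $F$ be a finite measure of valuations on $[1,\bar p]$, with demand curve $D(p)=F([p,\bar p])$. A *path* is a measurable function $X$ from a time interval to $(0,\bar p]$. A non-increasing path is a *markdown*.

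Let $\tau_t(E)$ be the time before $t$ spent at prices in $E$, and let $\tau$ be this measure at the end of the path. The *remaining demand* is
$$A_t(p)=\int_{v\ge p}e^{-\tau_t((0,v])}F(dv),\qquad\text{so}\qquad \partial_tA_t(p)=-A_t(\max\{p,X_t\}).\tag{1}$$
Cumulative sales are $S_t=\int_0^tA_s(X_s)\,ds$, and revenue is $R(X)=\int X_t\,dS_t$. Let $\mathrm{opt}(F)$ be the supremum of $R$ over paths of length $T$. If $F$ is the empirical distribution of $\mathcal I$, then $\mathrm{OPT}(\mathcal I)=n\cdot\mathrm{opt}(F)$.

The first lemma is a quantitative form of price monotonicity.

**Lemma 3.2 (Cost of Disorder).** *Every path satisfies*
$$R(X)\le\bar R(\tau):=\int F(dv)\int_0^v\big(1-e^{-\tau([u,v])}\big)\,du,$$
*with equality for markdowns. If the path has length $T$ and $F(\{\bar p\})\ge1$, then*
$$R(X)\le\bar R(\tau)-e^{-T}\int_0^{\bar p}\mathrm{Inv}(u)\,du,$$
*where $\mathrm{Inv}(u)$ is the area of $\{(s,t):s<t,\ X_s<u\le X_t\}$.*

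*Proof.* A customer with valuation $v$ pays at least $u$ only if she visits while the price is in $[u,v]$. For a markdown this condition is also sufficient. Integrating over $u$ and $v$ gives the first claim.

With probability $e^{-T}\mathrm{Inv}(u)$, a customer makes exactly two visits, at times $s<t$ with $X_s<u\le X_t$. If her valuation is $\bar p$, she then meets the condition but pays less than $u$. □

In particular, sorting a path into decreasing order never lowers its revenue.

**Lemma 3.3 (Rounding).** *Suppose rounding down to a finite set $\mathcal G$ moves each point of $[1,\bar p]$ by at most $h$. Rounding valuations down to $\mathcal G$ has no effect on a policy with prices in $\mathcal G$, and lowers $\mathrm{opt}(F)$ by at most $hD(1)$.*

*Proof.* The first claim is immediate. For the second, it suffices to consider markdowns with prices at least $1$. Round such a path down as well. Every former buyer still buys, and no later, so she pays at most $h$ less. □

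Now charge a cost $\mu>0$ per unit of time. For $0\le s<D(1)$, define
$$\varphi(s)=\max_{p:\,D(p)>s}\Big\{p-\frac{\mu}{D(p)-s}\Big\}.$$
Let $P(s)$ be the lowest maximizer, $r(s)=D(P(s))-s$, and $s_1=\inf\{s\ge0:\varphi(s)\le0\}$.

For $q<p$, the difference $\mu/(D(p)-s)-\mu/(D(q)-s)$ is non-decreasing in $s$. Hence $P$ is non-increasing. Also, $r\ge\mu/\bar p$ on $[0,s_1)$.

The *greedy path* posts $P(s)$ when cumulative sales equal $s$, and stops at $s_1$. Its duration and value are
$$H_\mu(D)=\int_0^{s_1}\frac{ds}{r(s)},\qquad\Phi_\mu(D)=\int_0^{s_1}\varphi(s)\,ds.$$

**Lemma 3.4 (Index Rule).** *A path of any length $t$ satisfies $R(X)-\mu t\le\Phi_\mu(D)$. The greedy path attains equality.*

*Proof.* By Lemma 3.2, assume that $X$ is a markdown. All sales before time $s$ then come from valuations at least $X_s$, so $A_s(X_s)=D(X_s)-S_s$. Therefore
$$X_sA_s(X_s)-\mu\le\varphi(S_s)_+\,S_s',$$
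with equality along the greedy path. Integrate. □

## 4 Lower Bound on Regret

Put $\gamma_0=1$, and $\gamma_B=\max\{n^{-1/4}B^{-1/2},\,n^{-1/3}\}$ for $1\le B\le\infty$.

**Theorem 4.1 (Regret Lower Bound).** *There is $c=c(T,\rho)>0$ such that the following holds whenever consecutive levels of $V$ differ by at most $c\gamma_B$. Every policy with at most $B$ markups, and every policy with at most $B$ updates, satisfies*
$$\mathrm{Regret}(\pi)\ge c\,n\gamma_B.$$

Taking $k=\Theta(1/\gamma_B)$ equally spaced levels gives the following.

**Corollary 4.2.** *Suppose that policies with $n^{o(1)}$ markups, or with $n^{o(1)}$ updates, achieve regret $\tilde O(k^an^b)$ for all $V$. Then $a/4+b\ge3/4$.*

Here is the idea. We start from an instance whose optimal price falls at unit speed, and hide many demand bumps of height and width $\varepsilon$. The optimal path jumps down to each bump ahead of schedule. Missing these jumps costs order $n\varepsilon$, while locating the bumps takes order $\varepsilon^{-3}$ observations.

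With only $B$ markups, most of these observations must be made about $1/B$ ahead of schedule. Each then costs order $B^{-2}$. Balancing $n\varepsilon$ against $\varepsilon^{-3}B^{-2}$ gives $\varepsilon=n^{-1/4}B^{-1/2}$.

### 4.1 The Hard Instances

Let $L=\min\{\rho-1,T\}$, $\bar p=1+L$ and $t_0=T-L$. Divide all prices by $\rho/\bar p\ge1$, which can only shrink regret. The top level is now $\bar p$, and the lowest is at most $1$.

The base measure is Lebesgue measure on $[1,\bar p]$ plus an atom of mass $e^{t_0}$ at $\bar p$. Its total mass is $Z=L+e^{t_0}$. Fix $0<\ell\le\min\{1/30,\ L/16,\ 1/(10L)\}$ and put
$$\varepsilon=\frac{\ell^2}{1-\ell},\qquad N=\Big\lfloor\frac L{8\ell}\Big\rfloor\ge\frac L{16\ell},\qquad M=\Big\lfloor\frac{\ell}{10\varepsilon}\Big\rfloor\ge\frac1{20\ell}.$$
For $i\in[N]$, let $z_i=1+4i\ell$ and $U_i=(z_i,z_i+\ell/10]$.

Given $\theta\in\{0,\dots,M\}^N$, we build $F_\theta$ from the base measure. For each $i$ with $\theta_i\ne0$, set $q=z_i+\theta_i\varepsilon$ and move all the mass of the *cell* $(q-\varepsilon,q]\subseteq U_i$ to $q$. We call $q$ a *bump* and $(q-\ell-\varepsilon,q+\ell)$ its *skip interval*. The skip intervals lie in the disjoint sets $(z_i-2\ell,z_i+2\ell)\subset(1,\bar p)$.

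Let $T_\theta(u)$ be the time that the greedy path of $F_\theta$, with $\mu=1$, spends at prices at least $u$. Write $t^\circ(u)=T+1-u$ and $\zeta=L\ell^2\le\ell/10$.

**Lemma 4.3 (The Greedy Path).** *The greedy path has length in $[T-\zeta,T]$ and leaves total mass $1$ unsold. For $u\in(1,\bar p]$:*

*(a) $T_\theta(u)\ge t^\circ(u)-2\ell$;*

*(b) $T_\theta(u)\ge t^\circ(u)-\zeta$ if $u$ lies in no skip interval;*

*(c) $T_\theta(u)\le t^\circ(q+\ell)$ if $q<u<q+\ell$ for a bump $q$.*

*Proof.* Write $y=\bar p+e^{t_0}-1-s$. Let $f(x)=x^2/(1+x)$ for $x>-1$, and $f=\infty$ otherwise.

For a price $p\in[1,\bar p]$ outside the modified cells, $D(p)-s=1+y-p$. So the objective defining $\varphi(s)$ equals $y-1-f(y-p)$. Within the cell of a bump $q$, the best price is $q$, with objective $y-1+\varepsilon-f(y-q+\varepsilon)$.

We have $f(x)<\varepsilon$ exactly when $-\ell<x<\ell+\varepsilon$. Hence, for $y\in[1,\bar p]$ and apart from ties at endpoints, the greedy price is $q$ when $y$ is in the skip interval of $q$, and is $y$ otherwise. By monotonicity it is $\bar p$ for $y\ge\bar p$, and this initial phase lasts $t_0$. The path stops at $y=1$, with mass $1$ unsold.

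After the initial phase, $y$ falls at unit speed outside the skip intervals. Crossing a skip interval takes time
$$\log\frac{1+\ell+\varepsilon}{1-\ell}=-2\log(1-\ell)$$
in place of $2\ell+\varepsilon$. The saving is $\sum_{j\ge3}(1-2/j)\ell^j\in[0,2\ell^3]$. The total saving is at most $2N\ell^3\le\zeta$, and all claims follow. □

### 4.2 The Cost of Being Off Schedule

For a path $X$ of length $T$, call $(t,u)$ a *mismatch* if exactly one of $X_t\ge u$ and $t\le T_\theta(u)$ holds. Define
$$W_\theta(X)=\int_0^T\!\!\int_0^{\bar p}|t-T_\theta(u)|\,\mathbf 1\{(t,u)\text{ is a mismatch}\}\,du\,dt.$$
Let $R_\theta$ denote revenue under $F_\theta$.

**Lemma 4.4 (Off-schedule Loss).** $\ \mathrm{opt}(F_\theta)-R_\theta(X)\ge e^{-T}W_\theta(X)-\zeta^2/2$.

*Proof.* Let $\Phi$ be the greedy value and $\tau_\theta$ the greedy path's time measure. Extend that path to length $T$ by posting price $1$ for a time $x\le\zeta$. This earns $1-e^{-x}\ge x-\zeta^2/2$, so
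$$\mathrm{opt}(F_\theta)\ge\Phi+T-\zeta^2/2.$$

By Lemmas 3.2 and 3.4, $\tau_\theta$ maximizes the concave function $\bar R(\tau)-|\tau|$, where $|\tau|$ is total mass. Let $\tau$ be the time measure of $X$, and put $T_X(u)=\tau([u,\bar p])$. Along the segment from $\tau_\theta$ to $\tau$, the atom at $\bar p$ makes the second derivative at most $-e^{-T}\int(T_X-T_\theta)^2du$. With Lemma 3.2, this gives
$$\Phi+T-R_\theta(X)\ge e^{-T}\int_0^{\bar p}\Big(\mathrm{Inv}(u)+\tfrac12\big(T_X(u)-T_\theta(u)\big)^2\Big)du.$$

Finally, $\mathrm{Inv}(u)=\int_0^Tt\,\mathbf 1\{X_t\ge u\}\,dt-T_X(u)^2/2$. So the integrand equals
$$\int_0^T\big(t-T_\theta(u)\big)\big(\mathbf 1\{X_t\ge u\}-\mathbf 1\{t\le T_\theta(u)\}\big)\,dt,$$
whose integral over $u$ is $W_\theta(X)$. □

We now randomize the instance. The $\theta_i$ are independent. Each is $0$ with probability $1/2$, and is otherwise uniform on $[M]$. Given $\theta$, draw valuations i.i.d. from $F_\theta/Z$ and round them down to $V$. Rounding does not affect the policy, so we analyze it with unrounded valuations.

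Until a given customer buys, the policy posts exactly the prices it would post if she were absent. Given $\theta$, those prices are independent of her valuation and visits. Hence the expected revenue is $(n/Z)\,\mathbb E R_\theta(X)$, where **from now on $X$ is the path of the policy when only $n-1$ customers are present**.

Put $\mathcal W=\mathbb EW_\theta(X)$, and let $h$ be the largest gap in $V$. Lemmas 3.3 and 4.4 give
$$\mathrm{Regret}(\pi)\ge\frac nZ\Big(e^{-T}\mathcal W-\frac{\zeta^2}2\Big)-nh.\tag{2}$$

We use the following notation for each $i\in[N]$:

- $t_i=t^\circ(z_i)$, $\ b_i=z_i+0.3\ell$, and $Y_i=[t_i-0.8\ell,\ t_i-0.6\ell]$;
- $O_i(t)=\tau_t(U_i)$, the time spent in $U_i$ before $t$;
- $\mathbb P_i^0$ and $\mathbb P_i^1$, the laws given $\theta_i=0$ and given $\theta_i\neq0$;
- $e_i(t)=\mathbb P_i^0(X_t<b_i)+\mathbb P_i^1(X_t\ge b_i)$.

**Lemma 4.5 (Wrong Guesses and Early Tests).** *We have*
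$$\mathcal W\ge\frac{\ell^2}{200}\sum_i\int_{Y_i}e_i(t)\,dt.\tag{3}$$
*If $8\ell\le w\le L/2$, then also*
$$\mathcal W\ge\frac{w^2}{16}\sum_i\mathbb E\,O_i(t_i-w).\tag{4}$$

*Proof.* Let $t\in Y_i$, and consider two cases.

- Suppose $\theta_i=0$ and $X_t<b_i$. By Lemma 4.3(b), every $u\in[b_i,b_i+0.1\ell]$ is a mismatch with $T_\theta(u)\ge t+0.1\ell$.
- Suppose $\theta_i\ne0$ and $X_t\ge b_i$. By Lemma 4.3(c), every $u\in[b_i-0.1\ell,b_i]$ is a mismatch with $T_\theta(u)\le t-0.2\ell$.

In either case the inner integral of $W_\theta$ is at least $\ell^2/100$. The $Y_i$ are disjoint, so (3) follows.

Next let $t\le t_i-w$ and $X_t\in U_i$. By Lemma 4.3(a), every $u\in[z_i+w/4,z_i+w/2]$ is a mismatch with $T_\theta(u)\ge t+w/4$. The $U_i$ are disjoint, so (4) follows. □

### 4.3 The Information in Sales

Because of depletion, a bump also affects later sales at other prices. The next lemma shows that this adds little information.

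**Lemma 4.6 (Indistinguishability).** *Let $\kappa=c_1M/(n\varepsilon^2)$ for a small enough constant $c_1$. Fix a time $r$. Let $E\subseteq\{O_i(r)<\kappa\}$ be an event determined by the seed and the sales before $r$. Then $\mathbb P_i^1(E)\ge\mathbb P_i^0(E)-1/8$.*

*Proof.* Condition on the seed and on all $\theta_j$ with $j\ne i$. For fixed $\theta$ and a given sales history, the remaining customers have independent valuations with law proportional to $e^{-\tau_t((0,v])}F_\theta(dv)$. So the sales intensity is their number times $\eta_t=A_t(X_t)/A_t(1)$. The atom at $\bar p$ gives $A_t(1)\ge A_t(X_t)\ge e^{-T}$.

Compare $\theta_i=0$ with a bump in a cell $K$, along the same history. By (1), the two values of $A_t(p)$ differ by at most $\varepsilon$ for $p\in K$. They differ by at most $\varepsilon\tau_t(K)$ for $p$ below $K$, and agree for $p$ above $K$. Thus the two rates satisfy
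$$(\eta_t-\eta_t')^2\le C\varepsilon^2\big(\mathbf 1\{X_t\in K\}+\tau_t(K)^2\big).$$

Let $\sigma$ be the earlier of $r$ and the time at which $O_i$ reaches $\kappa$. Then $E$ is determined by the history up to $\sigma$.

Consider two counting processes with bounded intensities $a_t,a_t'$ that are within a constant factor of each other. By the likelihood formula [Brémaud, 1981], their relative entropy up to $\sigma$ is
$$\mathbb E\int_0^\sigma\Big(a_t\log\frac{a_t}{a_t'}-a_t+a_t'\Big)dt\le\mathbb E\int_0^\sigma\frac{(a_t-a_t')^2}{a_t'}\,dt.$$
In our case this is at most $Cn\varepsilon^2\,\mathbb E_i^0\tau_\sigma(K)$.

The $M$ cells are disjoint subsets of $U_i$, and $O_i(\sigma)\le\kappa$. So the average relative entropy over the cells is at most $Cn\varepsilon^2\kappa/M=Cc_1$. Pinsker's and Jensen's inequalities finish the proof. □

*Proof of Theorem 4.1.* Set $\ell=c_2\sqrt{\gamma_B}$, with $c_2$ a small constant. We show that
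$$\mathcal W\ge\min\{1,L/32000\}\,\ell^2.\tag{5}$$
Since $\zeta^2=L^2\ell^4$, the theorem then follows from (2), by taking first $c_2$ and then $c$ small.

We may assume $\mathcal W\le\ell^2$. Note that $N\kappa\ge c/(n\ell^6)$, with a constant independent of $c_2$.

We will find events $\mathcal B_i$ with $\frac1N\sum_i\mathbb P(\mathcal B_i)\le1/8$. For each $t\in Y_i$ we will also find an event $E$ as in Lemma 4.6, such that
$$\{X_t\ge b_i\}\setminus\mathcal B_i\ \subseteq\ E\ \subseteq\ \{X_t\ge b_i\}.$$
It then follows that
$$e_i(t)\ge\mathbb P_i^0(X_t<b_i)+\mathbb P_i^0(E)-\tfrac18\ge\tfrac78-2\,\mathbb P(\mathcal B_i).$$
By (3), $\mathcal W\ge N\ell^3/2000$, which proves (5).

*Case 1: $1\le B\le n^{1/6}$.* Put $w=c_3/B$, with $c_3=L/256$. Since $\ell B\le c_2$, we have $w\ge8\ell$ for small $c_2$. Let $\mathcal B_i$ be the event that $O_i(t_i-w)\ge\kappa$, or that a markup (respectively, an update) occurs in the window $[t_i-w,t_i]$.

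Each time lies in at most $w/\ell$ windows. By (4) and Markov's inequality,
$$\frac1N\sum_i\mathbb P(\mathcal B_i)\le\frac{Bw}{\ell N}+\frac{16\ell^2}{w^2N\kappa}\le\frac1{16}+\frac{Cn\ell^8}{w^2}=\frac1{16}+\frac{Cc_2^8}{c_3^2}\le\frac18.$$

For markups, take $E=\{X_t\ge b_i,\ O_i(t)<\kappa\}$ and $r=t$. Suppose $X_t\ge b_i$ and the window has no markup. Then the price is above $U_i$ throughout $[t_i-w,t]$, so $O_i(t)=O_i(t_i-w)$. This gives the required inclusion.

For updates, take $E=\{X_t\ge b_i\}\setminus\mathcal B_i$ and $r=t_i-w$. The end time and prices of the batch in progress are fixed in advance. So $E$ is determined by the seed and the sales before $r$.

*Case 2: $B>n^{1/6}$.* Take $\mathcal B_i=\{O_i(T)\ge\kappa\}$, $E=\{X_t\ge b_i,\ O_i(t)<\kappa\}$ and $r=t$. Since $\sum_iO_i(T)\le T$, the average of $\mathbb P(\mathcal B_i)$ is at most $T/(N\kappa)\le Cc_2^6\le1/8$. This case uses no restriction on the policy.

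*Case 3: $B=0$.* Take $\mathcal B_i=\emptyset$ and $E=\{X_t\ge b_i\}$. Without markups, $E$ implies $O_i(t)=0$, so we may use $r=t$. Without updates, we may use $r=0$. □

## 5 Adaptive Policy

**Theorem 5.1 (Regret Upper Bound).** *For every $V$ and $B\ge1$, there is a policy with at most $B$ markups and at most $B$ updates whose regret is at most*
$$C(T,\rho)\,\big(n^{3/4}B^{-1/2}+n^{2/3}\big)\log^{5/2}n.$$

We treat one markup first. For larger $B$, the policy learns the time cost $\mu$ once and then tracks the greedy price through a sequence of rounds.

When a policy uses a grid of prices, we round valuations down to that grid by Lemma 3.3. In this section $F$ is their empirical distribution, and $A_t$ is defined by (1) along the realized price path.

### 5.1 The Case of One Markup

**Proposition 5.2 (Learn-then-Earn).** *There is a policy with at most one markup and one update whose regret is at most $C\min\{k^{1/3}n^{2/3},\,n^{3/4}\}\log^{1/3}n$.*

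For $\delta\le1$, a *$\delta$-sweep* of $Q=\{p_1>\dots>p_K\}$ posts these prices in order, each for time $s=C_0\log n/(n\delta^2)$. If $N_j$ sales occur at $p_j$, its raw estimate is
$$e^{-(K-j+1)s}\,\frac{N_j}{n(1-e^{-s})}.$$
Let $\hat A(p)$ be the largest raw estimate at prices at least $p$, clipped to $[1/n,1]$. This is the demand curve of a measure on $Q$.

**Lemma 5.3 (Estimation).** *Let $C_0$ be a large constant, and consider a policy whose sweeps contain at most $n$ postings in all. With probability at least $1-1/n$, every $\delta$-sweep satisfies $|\hat A-A_t|\le\delta$ on its price set at its end time $t$. Moreover, $|\mathrm{Rev}(\pi,\mathcal I)-n\,\mathbb ER(X)|\le C\sqrt{n\log n}$.*

*Proof.* Let $a_t(p)$ be the fraction of all customers who remain and have valuation at least $p$. The process
$$a_t(p)-a_0(p)+\int_0^ta_u(\max\{p,X_u\})\,du$$
is a martingale. Its jumps have size $1/n$, and its predictable variation is at most $T/n$. By Bernstein's inequality for martingales [van de Geer, 1995], its absolute value ever exceeds $x$ with probability at most $2\exp(-nx^2/(2x+2T))$.

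There are at most $n+1$ distinct such processes. A union bound, (1) and Grönwall's inequality give
$$\sup_{t,p}|a_t(p)-A_t(p)|\le C\sqrt{\log n/n}$$
with probability at least $1-1/(2n)$. Since $\mathrm{Rev}=n\,\mathbb E\int X_ta_t(X_t)\,dt$, the last claim follows.

Suppose the posting of $p_j$ starts at time $u$. Given the past, $N_j$ is binomial with parameters $na_u(p_j)$ and $1-e^{-s}$. Apply Bernstein's inequality, a union bound and the previous display, using $s\le T$. With probability at least $1-1/n$, all postings satisfy
$$\Big|\frac{N_j}{n(1-e^{-s})}-A_u(p_j)\Big|\le\frac\delta2.$$
All later prices in the sweep are at most $p_j$, so $A_t(p_j)=e^{-(K-j+1)s}A_u(p_j)$. Taking maxima preserves the error bound because $A_t$ is non-increasing. Clipping adds at most $1/n\le\delta/2$. □

*Proof of Proposition 5.2.* If $k\le n^{1/4}$, let $Q=V$. Otherwise let $Q$ be the grid of spacing $n^{-1/4}$ starting at $1$, at a cost of $n^{3/4}$.

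Run a $\delta$-sweep with $\delta=(|Q|\log n/n)^{1/3}$, which lasts $C_0\delta$. Then play an optimal markdown on $Q$ for $\hat A$ and the remaining time.

On the event of Lemma 5.3, the curves $\hat A$, $D$ and the remaining demand are within $C\delta$ of each other. By (1) and Grönwall's inequality, so are the revenues of any path on $Q$ under these curves. Shortening the horizon costs at most $\rho C_0\delta$. Apart from rounding, the regret is therefore $O(n\delta)$. □

### 5.2 Reduction to Index Tracking

Fix a finite grid $\mathcal G\subset[1,\rho]$ containing $1$, and let $\mu\in[e^{-T},\rho]$. For $p\in\mathcal G$ define the *index*, the best index and the *gap* by
$$I_t(p)=p-\frac{\mu}{A_t(p)},\qquad\psi_t=\max_pI_t(p),\qquad G_t(p)=\psi_t-I_t(p).$$
The index is $-\infty$ if $A_t(p)=0$. Let $p_t^*$ be the lowest maximizer.

Each index is non-increasing in $t$, and $\psi_t\ge I_t(1)\ge1-\rho e^T$. Since $A_{t+x}\ge e^{-x}A_t$, we have $\psi_t-\psi_{t+x}\le(e^x-1)(\rho-\psi_t)$. So $\psi$ is $C$-Lipschitz.

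The next lemma says that lower prices gain on higher ones whatever the seller does.

**Lemma 5.4 (Drift).** *For $q<p$ with $D(p)>0$, put $J_t=\mu/A_t(p)-\mu/A_t(q)$, so that $I_t(q)-I_t(p)=J_t-(p-q)$. Along any path, for $t\le t'$,*
$$e^{S_{t'}-S_t}J_t\le J_{t'}\le e^{2(t'-t)}J_t.$$
*In particular, $p_t^*$ is non-increasing. The same holds for any initial measure of mass at most $1$.*

*Proof.* Let $x=A_t(X_t)\le1$. By (1), the reciprocal $z\ge1$ of the remaining demand at any price obeys $z'=\min\{z,xz^2\}$. The right side has slope between $x$ and $2$ as a function of $z$. Thus $xJ_t\le J_t'\le2J_t$. □

Let $\Delta_t$ be the difference of the finite indices of two prices $p,q$. For $w\le1/2$, the lemma gives
$$|\Delta_{t'}-\Delta_t|\le4w\big(|p-q|+|\Delta_t|\big)\qquad(t\le t'\le t+w).\tag{6}$$

**Lemma 5.5 (Stability of Duration).** *For demand curves of probability measures on $\mathcal G$, and $\mu,\tilde\mu\in[e^{-T}/2,\,2\rho]$,*
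$$|H_\mu(D)-H_{\tilde\mu}(\tilde D)|\le C\big(\|D-\tilde D\|_\infty+|\mu-\tilde\mu|\big).$$

*Proof.* Let $\delta$ be the sum in parentheses. Durations are bounded, so we may assume that $\delta$ is small. Use the notation of Section 3.2, and assume $s_1\le\tilde s_1$.

Where $\varphi$ or $\tilde\varphi$ is non-negative, its maximizer has rate in $[c,1]$. Evaluating the other objective at that price changes the value by at most $C\delta$. So if $\tilde s_1>s_1$, then $\tilde\varphi(s_1)\le C\delta$. Since $\tilde\varphi'=-\tilde\mu/\tilde r^2\le-c$ almost everywhere, the interval $[s_1,\tilde s_1]$ contributes at most $C\delta$ to the duration.

If $s_1>0$, the same comparison gives $|\varphi-\tilde\varphi|\le C\delta$ on $[0,s_1]$. Put $x=\sqrt\mu/r$ and $\tilde x=\sqrt{\tilde\mu}/\tilde r$. Then
$$\int_0^{s_1}(x-\tilde x)\,ds=\int_0^{s_1}\frac{(\tilde\varphi-\varphi)'}{x+\tilde x}\,ds.$$
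Since $D(P(s))$ is monotone, $r$ has total variation at most $2$, and so does $\tilde r$. Hence $1/(x+\tilde x)$ has supremum and variation at most $C$. Integration by parts bounds the absolute value of the integral by $C\delta$. Finally, $H_\mu(D)=\mu^{-1/2}\int_0^{s_1}x\,ds$. □

For a path on $\mathcal G$ of length $T$, define
$$g_t=A_t(X_t)(\psi_t-X_t)+\mu,\qquad\Gamma=\int_0^Tg_t\,dt.$$
Note that $0\le g_t\le\min\{G_t(X_t),\,2\rho\}$.

**Lemma 5.6 (Regret Decomposition).** $\ \mathrm{opt}(F)-R(X)\le C\big(\Gamma+(H_\mu(D)-T)^2\big)$.

*Proof.* If $\psi_0\le0$, then $H_\mu(D)=0$ and the claim is trivial. So assume $\psi_0>0$.

For $t\le t'$, (1) gives $A_{t'}\ge A_t-(S_{t'}-S_t)$ pointwise. By the definition of $\Phi_\mu$, it follows that
$$\Phi_\mu(A_{t'})\ge\Phi_\mu(A_t)-(\psi_t)_+(S_{t'}-S_t).$$
Summing over fine partitions gives $\int_0^t\psi_+\,dS\ge\Phi_\mu(D)-\Phi_\mu(A_t)$. Also, the revenue up to $t$, minus $\mu t$, equals $\int_0^t\psi\,dS-\int_0^tg$.

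We define a path $X'$ of length $\bar t$ as follows.

- If $\psi_T\le0$, stop $X$ at the first zero $\bar t$ of $\psi$. Then $\Phi_\mu(A_{\bar t})=0$, and $\int_{\bar t}^T\psi\,dS\ge-C(T-\bar t)^2$ because $\psi$ is Lipschitz.
- If $\psi_T>0$, follow $X$ by the greedy path of $A_T$. That path sells mass at most $\bar t-T$, and its function $\varphi$ falls to zero with slope at most $\rho^2/\mu$ in absolute value. So $\Phi_\mu(A_T)\le C(\bar t-T)^2$.

In both cases $\bar t\le C$, and
$$R(X')-\mu\bar t\ge\Phi_\mu(D)-\Gamma,\qquad R(X)-\mu T\ge\Phi_\mu(D)-\Gamma-C(\bar t-T)^2.\tag{7}$$

For $\nu\in[e^{-T}/2,\,2\rho]$, apply Lemma 3.4 twice and then Lemma 5.5:
$$\begin{aligned}R(X')-\mu\bar t&\le\Phi_\nu(D)+(\nu-\mu)\bar t\\&\le\Phi_\mu(D)+(\nu-\mu)\big(\bar t-H_\nu(D)\big)\\&\le\Phi_\mu(D)+(\nu-\mu)\big(\bar t-H_\mu(D)\big)+C(\nu-\mu)^2.\end{aligned}$$
Choose $\nu=\mu-c(\bar t-H_\mu(D))$ with $c$ small. The first part of (7) yields $(\bar t-H_\mu(D))^2\le C\Gamma$. The second part, together with $\mathrm{opt}(F)\le\Phi_\mu(D)+\mu T$, completes the proof. □

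### 5.3 The Case of Many Markups

Let $m=\lfloor\min\{B/\log n,\ n^{1/6}\}\rfloor$. If $m<128\rho T$, then $B\le C\log n$, and Proposition 5.2 proves Theorem 5.1. Otherwise put
$$h=n^{-1/4}m^{-1/2}\in[n^{-1/3},n^{-1/4}],\qquad\mathcal G=\{1,1+h,1+2h,\dots\}\cap[1,\rho].$$
Fix the constants
$$\underline I=-\rho e^T-1,\qquad\alpha=\frac{e^{-T}}{\rho-\underline I},\qquad C_1=\frac{2\rho}{\alpha^2},\qquad\delta_0=\frac1{12C_1}\le\frac\alpha4.$$

An index of at least $\underline I$ forces a demand of at least $\alpha$. This gives the following fact.

(∗) *If two demands at a price differ by at most $\eta\le\alpha/2$, and one of the resulting indices is at least $\underline I$, then the indices differ by at most $C_1\eta$.*

**Algorithm 1: Just-in-Time Learning**

1. Run a $\sqrt h$-sweep of $\mathcal G$. Let $\hat D$ be its estimate, with $\hat D(1)$ reset to $1$. Choose $\mu\in[e^{-T},\rho]$ with $H_\mu(\hat D)=T$.
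2. Split the remaining time into $m$ rounds of equal length $w$. Start each round with $Q=\mathcal G$ and $\delta=\delta_0$, and proceed as follows.
   - **(a) Learn.** Run a $\delta$-sweep of $Q$. Put $\hat I(p)=p-\mu/\hat A(p)$, and let $\hat p$ maximize $\hat I$.
   - **(b) Eliminate.** Keep in $Q$ only those $p$ with $\hat I(\hat p)-\hat I(p)\le2C_1\delta+8w|p-\hat p|$.
   - **(c) Decide.** Let $d=\max Q-\min Q$, and let $u$ be the duration of a $(\delta/2)$-sweep of $Q$. If $\delta\ge2h$ and $u(\delta+wd)\le w\delta/(2\log n)$, halve $\delta$ and return to (a).
   - **(d) Earn.** For the rest of the round, simulate (1) on $Q$, starting from $\hat A$. Every $1/n$ time units, post the lowest price in $Q$ that maximizes the simulated index.

We first check that the policy is well defined and feasible.

*Choice of $\mu$.* We have $H_\rho(\hat D)=0$. For $\mu=e^{-T}$, the bounds $s_1\ge1-\mu$ and $r(s)\le1-s$ give $H_\mu(\hat D)\ge T$. Lemma 5.5 supplies continuity in between.

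*Timing.* Step 1 lasts at most $C\log n/(nh^2)\le Ch\log n$. Hence $T/(2m)\le w\le T/m\le1/(128\rho)$. A round has at most $1+\log_2(1/h)\le\log n-2$ sweeps. The first lasts at most $C\log n/(nh)\le w/(2\log n)$, and by (c) each later one lasts at most $w/(2\log n)$. So earning occupies at least half of every round.

*Markups and updates.* Each sweep and each earning phase is a markdown fixed at its start. For earning phases this follows from Lemma 5.4, applied to the simulation. There are at most $m\log n\le B$ such pieces, so both restrictions hold.

The sweeps contain at most $|\mathcal G|\,m\log n\le n$ postings. We now work on the event of Lemma 5.3.

**Lemma 5.7 (Elimination).** *Suppose a $\delta$-sweep in step (a) ends at time $t'$, and let $Q,d$ be as in step (c). For all $t\ge t'$ in that round and all $p\in Q$,*
$$p_t^*\in Q,\qquad G_{t'}(p)\le4C_1\delta+8wd,\qquad G_t(p)\le6C_1\delta+16wd,\qquad A_t(p)\ge\alpha.$$
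*If this is the round's last sweep, then $G_t(X_t)\le C\delta$ while earning.*

*Proof.* By induction, $p=p_t^*$ was in $Q$ before elimination. Since $I_{t'}(p)\ge\psi_t\ge\underline I+2$, fact (∗) applies to $p$, and hence also to $\hat p$.

Put $\Delta_s=I_s(\hat p)-I_s(p)$. As $\Delta_t\le0$, inequality (6) gives $\Delta_{t'}\le8w|p-\hat p|$. So $p$ survives step (b).

Every survivor has $\hat I\ge\underline I+2-3C_1\delta-8w\rho\ge\underline I$, so (∗) applies to it too. Comparing it with $p_{t'}^*$ proves the second claim. Applying (6) to the pair $p,\,p_t^*\in Q$ proves the third. That bound is at most $1$, so $I_t(p)\ge\underline I$, which proves the fourth.

While earning, Grönwall's inequality keeps the simulated demand within $e^w\delta\le2\delta$ of $A_t$ on $Q$. By (∗), the chosen price has gap at most $4C_1\delta$ when it is posted. Its gap grows by at most $C/n$ before the next choice. □

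The active set can be wide only when the best price is falling quickly. Let $K=\lceil256/\alpha\rceil$. For $K<b\le m-K$, let $\xi_b$ be the drop in $p^*$ from the start of round $b-K$ to the end of round $b+K$. For the other rounds, put $\xi_b=\rho$. Since $p^*$ is non-increasing,
$$\sum_b\xi_b\le(4K+1)\rho.\tag{8}$$

**Lemma 5.8 (Width of the Active Set).** *After a $\delta$-sweep in round $b$, we have $d\le C_1\delta/w+2\xi_b$.*

*Proof.* We may assume $K<b\le m-K$ and $d>C_1\delta/w$. Put $\eta=4C_1\delta+8wd$ and $\sigma=128w\le1$. Then $\sigma d/4>2\eta$.

By Lemma 5.7, $S$ increases by at least $\alpha w/2$ in each round, and so by at least $\sigma$ in $K$ rounds. At the end of the sweep, both $q=\min Q$ and $p=\max Q$ have gap at most $\eta$.

Take a grid price $x\ge q+d/4$ with positive demand. At the end of the sweep, the pair $(q,x)$ has $J\ge x-q-\eta$. By Lemma 5.4, at the end of round $b+K$ it has
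$$J\ge(1+\sigma)(x-q-\eta)>x-q.$$
So at that time $p^*<q+d/4$.

Now take a grid price $x\le p-d/4$. At the end of the sweep, the pair $(x,p)$ has $J\le p-x+\eta$. At the start of round $b-K$ it therefore had
$$J\le\frac{p-x+\eta}{1+\sigma}<p-x.$$
So at that time $p^*>p-d/4$. Together these give $\xi_b>d/2$. □

*Proof of Theorem 5.1.* Put $\delta_b^*=h+(\xi_b^2/(nh))^{1/3}$. Consider step (c) after a $\delta$-sweep in round $b$. Lemma 5.8 gives $|Q|\le1+d/h\le C(\delta+w\xi_b)/(wh)$. Therefore
$$u(\delta+wd)\le C\log n\,\frac{(\delta+w\xi_b)^2}{nwh\delta^2}\le C\log n\Big(\frac1{nwh}+\frac{w\xi_b^2}{nh\delta^2}\Big).$$
Since $m\le n^{1/6}$, we have $nw^2h^2\ge T^2/4$. Thus
$$u(\delta+wd)\le Cw\delta_b^*\log n\qquad\text{whenever }\delta\ge\delta_b^*.\tag{9}$$

We bound the contributions to $\Gamma$ in three parts.

- *Initial sweeps.* Step 1 and the first sweeps of all rounds last at most $Ch\log n+Cm\log n/(nh)\le Ch\log n$ in total. During them, $g_t\le2\rho$.
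- *Later sweeps.* By Lemma 5.7, each contributes at most $Cu(\delta+wd)$. This is at most $Cw\delta_b^*\log n$, by (9) if $\delta\ge\delta_b^*$ and by the test in (c) otherwise.
- *Earning.* When the loop stops, either $\delta<2h$, or $\delta<\delta_b^*$, or (9) and the failed test give $\delta\le C\delta_b^*\log^2n$. By Lemma 5.7, earning in round $b$ contributes at most $Cw\delta_b^*\log^2n$.

By (8) and Hölder's inequality, $\sum_b\xi_b^{2/3}\le Cm^{1/3}$. Since $nhm^2=h^{-3}$, this gives
$$\sum_bw\delta_b^*\le Th+C(nhm^2)^{-1/3}\le Ch.$$
Hence $\Gamma\le Ch\log^2n$.

Step 1 changes the remaining demand by at most $Ch\log n\le\sqrt h$. So $\|\hat D-D\|_\infty\le2\sqrt h$, and Lemma 5.5 gives $(H_\mu(D)-T)^2\le Ch$. By Lemma 5.6,
$$\mathrm{opt}(F)-R(X)\le Ch\log^2n.$$

Rounding valuations adds at most $nh$ to the regret. The failure event and the revenue error in Lemma 5.3 add $O(\sqrt{n\log n})$. The regret is therefore at most $Cn^{3/4}m^{-1/2}\log^2n$, and substituting the value of $m$ proves the theorem. □
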